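# The price of the propensity scale: minimax rates for policy-relevant treatment effects with a continuous instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted averages of the local instrumental variable curve admit doubly robust root-n estimators when the curve is indexed by the instrument. Policy analysis usually indexes it by the propensity score instead. We determine how well two such parameters can be estimated: weighted averages of the marginal treatment effect, and policy-relevant treatment effects. We assume a scalar monotone instrument, a bounded outcome, a smooth positive design density, and smooth weights and policies acting inside the common support of the propensity score. Suppose the treatment and outcome regressions have Hölder smoothness $s+1$ in the instrument and $\beta$ in each of $d$ covariates. Then either parameter is root-n estimable if and only if $4s\ge 1+(s+1)d/\beta$, even when the instrument is randomized. Below this threshold we find the minimax rate for weighted averages and the minimax exponent for policy effects, which have an additional, slower regime. With no covariates and $s=0$, the rates are $n^{-2/5}$ and, up to logarithms, $n^{-1/3}$. Without smoothness in the covariates, knowing the instrument density does not even allow uniformly consistent estimation. The upper bounds come from a multiscale higher-order estimator, which is asymptotically normal above the threshold.

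## 1 Introduction

A continuous instrument reveals more than a single complier effect. Under monotonicity, each unit has a threshold at which the instrument moves it into treatment. The mean effect as a function of that threshold is the local instrumental variable (LIV) curve. The curve can be indexed in two ways, and each has its own literature.

Kennedy, Lorch and Small (2019) index it by the value of the instrument. They use integration by parts to obtain doubly robust estimators of its projections onto working models. When the instrument is randomized, these projections can be estimated at the root-n rate with no smoothness in the covariates. Related work treats nonparametric estimation of the curve (Zeng et al., 2025) and failures of positivity (Rakshit, Levis and Keele, 2024).

Heckman and Vytlacil (1999, 2001, 2005) index the curve by the propensity score and call it the marginal treatment effect (MTE). This scale lets one evaluate a policy described only by how it changes the probability of treatment, which gives the policy-relevant treatment effect. Carneiro, Heckman and Vytlacil (2010) stress the support conditions this parameter needs, and Tan, Blanchet and Syrgkanis (2026) bound it when they fail. Sasaki and Ura (2023) give an orthogonal score and sufficient conditions for root-n inference. Patel, DiTraglia and Burgess (2026) develop efficient estimators for parametric MTE specifications, and Wu et al. (2026) study regression on an estimated propensity score.

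Conditional on all covariates, the two curves differ only by a change of variable, so they are often treated as one object. That change of variable is unknown, however. This raises two questions which, to our knowledge, are open. First, what is the best attainable rate on the propensity scale, and when is it root-n? Second, does the double robustness available on the instrument scale carry over?

We answer both questions in a Hölder model with a smooth design density and no support problems. For the first, we find the exact smoothness threshold for root-n estimation and the minimax exponents at every smoothness level and dimension. Two obstacles appear, neither of which exists on the instrument scale. A weighted average of the MTE behaves like a signed area, to which undetectable oscillations contribute. A policy effect also requires matching two separate ranges of the instrument through the unknown first stage, and this can make it strictly harder. The answer to the second question is no, and we find the exact order of the error that black-box regression estimates leave behind.

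Our tools descend from the theory of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and of higher-order influence functions (Robins et al., 2008, 2009). From these we take Taylor expansion around a pilot, truncation across resolutions, and random-sign priors. We also use twicing kernels (Newey, Hsieh and Robins, 2004), separate folds for separate factors (Newey and Robins, 2018), and moment matching (Lepski, Nemirovski and Spokoiny, 1999). A policy effect is not an integral functional of the classical kind. It composes one unknown function with the inverse of another, so each order of its expansion costs a further derivative. Controlling this loss, and showing that part of it is unavoidable, is the main technical work.

## 2 Preliminaries

### 2.1 Data & Notation

We observe $n$ independent copies of $O=(X,Z,A,Y)$. The covariates are $X\in[0,1]^d$ with $d\ge0$, the instrument is $Z\in[0,1]$, the treatment $A$ is binary, and $Y\in[0,1]$. Write $p(x,z)$ for the design density of $(X,Z)$ and $\pi(z\mid x)$ for the instrument density. Let
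$$\lambda(x,z)=\mathbb E(A\mid X=x,Z=z),\qquad \mu(x,z)=\mathbb E(Y\mid X=x,Z=z).$$
The propensity score is $\Lambda=\lambda(X,Z)$, and $\lambda^{-1}$ is the inverse in $z$ at fixed $x$.

The $b$-Hölder norm of a univariate function is the maximum of the sup norms of its derivatives of order less than $b$ and the Hölder seminorm, with exponent $b+1-\lceil b\rceil$, of the highest of them. Thus $b=1$ means Lipschitz. We write $\|\cdot\|$ for the sup norm and $\mathbb P_n$ for the sample average. Relations $\lesssim$ and $\asymp$ hold for large $n$, with constants depending only on the model, the estimand and, where it appears, $\varepsilon$.

### 2.2 Monotonicity

We use the threshold form of monotonicity (Vytlacil, 2002), with consistency and the exclusion restriction built in.

**Assumption 1 (Latent Threshold).** $A=1(Z\ge T)$ for some $T\in[-\infty,\infty]$, and $Y=Y^A$ with $Y^0,Y^1\in[0,1]$.

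**Assumption 2 (Unconfoundedness of $Z$).** $Z\perp\!\!\!\perp(T,Y^0,Y^1)\mid X$.

Put $\tau=Y^1-Y^0$. Then
$$\lambda(x,z)=P(T\le z\mid x),\qquad \mu(x,z)=\mathbb E(Y^0\mid x)+\mathbb E\{\tau1(T\le z)\mid x\}.$$
The conditional LIV curve $\mathbb E(\tau\mid T=z,X=x)$ is therefore $\partial_z\mu/\partial_z\lambda$. Under positivity, for a smooth weight $w$ vanishing at 0 and 1,
$$\mathbb E\{w(T)\tau\,1(0<T<1)\}=-\mathbb E\{w'(Z)Y/\pi(Z\mid X)\}.\tag{1}$$
This is the identity behind Kennedy, Lorch and Small (2019). If $\pi$ is known and bounded below, a sample average estimates (1) at rate $n^{-1/2}$. That is our benchmark.

### 2.3 Estimands & Identification

Fix $s\ge0$, $\beta>0$, $0<u_0<u_1<1$, and constants $C_0\ge4$ and $C_1,C_2,\ldots>0$. Put
$$\alpha=s+1,\qquad D=1+\alpha d/\beta.$$
The number $D$ is an effective dimension, equal to $d+1$ when $\beta=\alpha$.

**Assumption 3 (Smooth Positive Design).** $1/C_0\le p\le C_0$, and for each $j\ge1$ the derivatives of $p$ of order $j$ are bounded by $C_j$.

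**Assumption 4 (Instrumentation).** For every $x$, $\partial_z\lambda(x,\cdot)\ge1/C_0$ almost everywhere, $\lambda(x,0)\le u_0$ and $\lambda(x,1)\ge u_1$.

**Assumption 5 (Smoothness).** With the other coordinates held fixed, $\lambda$ and $\mu$ have (a) $\alpha$-Hölder norm at most $C_0$ in $z$, and (b) $\beta$-Hölder norm at most $C_0$ in each coordinate of $x$.

Thus the threshold density and the LIV curve are $s$-smooth in the threshold, and merely bounded if $s=0$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–5.

Define $U=\lambda(X,T)$ for $T\in(0,1]$, with $U=0$ for smaller $T$ and $U=1$ for larger $T$. Then $A=1(U\le\Lambda)$ almost surely. Given $X=x$, the variable $U$ has density one inside the range of $\lambda(x,\cdot)$. The MTE is
$$m(u,x)=\mathbb E(\tau\mid U=u,X=x)=(\partial_z\mu/\partial_z\lambda)\{x,\lambda^{-1}(x,u)\}.$$

Fix a compact interval $I\subset(u_0,u_1)$. For an infinitely differentiable weight $g\not\equiv0$ supported in $I$, the *weighted average* is
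$$\theta_g=\mathbb E\{g(U)\tau\}=\mathbb E\int_0^1 g\{\lambda(X,z)\}\,\partial_z\mu(X,z)\,dz.\tag{2}$$
The coefficients of a weighted least squares projection of $\mathbb E(\tau\mid U=u)$ onto a smooth linear working model have this form.

A *policy* is an infinitely differentiable map $\Phi:[0,1]\to[0,1]$ with $\Phi'>0$ that equals the identity outside $I$ but not everywhere. It replaces the propensity $\Lambda$ by $\Phi(\Lambda)$. The *policy effect* is the resulting change in the mean outcome,
$$\theta_\Phi=\mathbb E\big[\tau\{1(U\le\Phi(\Lambda))-1(U\le\Lambda)\}\big]=\mathbb E\big[\mu\{X,\lambda^{-1}(X,\Phi(\Lambda))\}-\mu(X,Z)\big].\tag{3}$$

Let $\theta$ stand for either parameter. Write $\Theta(x,z)$ for the function averaged on the right of (2) or (3), so that $\theta=\int\Theta p$. Let $F(\cdot\mid x)$ and $q(\cdot\mid x)$ be the conditional distribution function and density of $\Lambda$. Conditioning on $(U,X)$ gives the representation of Heckman and Vytlacil,
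$$\theta=\mathbb E\int\omega(u,X)\,m(u,X)\,du,\tag{4}$$
where $\omega=g(u)$ for (2) and $\omega=F(u\mid x)-F\{\Phi^{-1}(u)\mid x\}$ for (3).

*Remark 1.* Both estimands involve only propensities that occur at every covariate value, with density bounded below. Limited support and weak instruments play no part in the slow rates that follow.

*Remark 2.* The policy effect is often divided by $\mathbb E\{\Phi(\Lambda)-\Lambda\}$. This denominator is (3) with $A$ as the outcome. Our upper bounds therefore extend to the ratio whenever the denominator is bounded away from zero.

## 3 Main Results

We first give the minimax rates and the limits of robustness. We then construct the estimator and describe its asymptotic behavior.

### 3.1 Minimax Theory

Let $\mathcal R_n(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|$, and define
$$\rho_1=\frac{4s+2}{4s+4+D},\qquad \rho_2=\frac{(s+1)(2s+1)}{2s+2+D}.$$

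**Theorem 1.** *Consider the model of Assumptions 1–5, with any weight $g$ and policy $\Phi$ as in Section 2.3.*

*(a) For the weighted average, $\mathcal R_n(\theta_g)\asymp n^{-\min(1/2,\,\rho_1)}$.*

*(b) If $\rho_1<\rho_2$, that is, if $4s(s+1)>(1-s)D$, then also $\mathcal R_n(\theta_\Phi)\asymp n^{-\min(1/2,\,\rho_1)}$.*

*(c) Otherwise $\rho_2\le\rho_1<1/2$, and for every $\varepsilon>0$,*
$$n^{-\rho_2}(\log n)^{-(2s+1)}\lesssim\mathcal R_n(\theta_\Phi)\lesssim n^{-\rho_2+\varepsilon}.$$

*In particular, either parameter is root-n estimable uniformly over $\mathcal P$ if and only if $4s\ge D$. The lower bounds hold even if $(X,Z)$ is known to be uniform and $Y$ is binary.*

All proofs are in the Supplementary Materials. Here we describe where the two exponents come from.

The exponent $\rho_1$ comes from area. Expression (2) is a line integral along the planar curve $z\mapsto(\lambda,\mu)$. Suppose both coordinates oscillate out of phase, with frequency $k$ and amplitude $k^{-\alpha}$. The $k$ cycles then contribute a signed area of order $k^{1-2\alpha}$. Flipping the signs of both oscillations leaves that area unchanged, and random flips hide the oscillations once $k^{4\alpha+D}\gtrsim n^2$.

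The exponent $\rho_2$ comes from alignment. By (4), ripples in the first stage near propensity $v$ become ripples in the weight near $\Phi(v)$. These can reinforce or cancel ripples in the MTE, depending on their relative phase. The phase is set by the level of $\lambda$, which can be learned locally only to accuracy $n^{-\alpha/(2\alpha+D)}$. Ripples with a somewhat shorter wavelength contribute with an undeterminable sign, even if the ripples themselves are known.

### 3.2 Limits of Robustness

Now drop smoothness in the covariates, and suppose instead that the analyst is handed estimates of the regressions. This is the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In it, the optimal error for the average treatment effect is of second order in the nuisance errors (Jin and Syrgkanis, 2024).

Fix a known design density satisfying Assumption 3, and functions $\tilde\lambda,\tilde\mu$ satisfying Assumptions 4 and 5(a). Let $\mathcal P_\delta$ contain the laws with this design that satisfy Assumptions 1–4 and 5(a) and have $\|\lambda-\tilde\lambda\|\le\delta$ and $\|\mu-\tilde\mu\|\le\delta$.

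**Theorem 2.** *Let $d\ge1$ and $n^{-1/2}\le\delta\le1$. For $\theta=\theta_g$ or $\theta_\Phi$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_\delta}\mathbb E_P|\hat\theta-\theta|\lesssim n^{-1/2}+\delta^{(2s+1)/(s+1)}.$$
*The reverse inequality holds for the uniform design, a suitable linear $\tilde\lambda$, and $\tilde\mu=1/2$.*

On the instrument scale, (1) gives error $n^{-1/2}$ for every $\delta$. On the propensity scale, the worst-case error stays bounded away from zero when $\delta$ is fixed. A correct instrument density therefore cannot compensate for incorrect regressions, whatever estimator is used.

The familiar $n^{-1/4}$ rule also fails for every finite $s$, since root-n accuracy requires $\delta\lesssim n^{-(s+1)/(4s+2)}$. This does not conflict with results that also assume accurate estimates of derivatives or a parametric MTE.

### 3.3 Proposed Method

Return to the model $\mathcal P$. Fix $0<\varepsilon<\alpha/(2\alpha+D)$ and set
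$$k_0=n^{1/(2\alpha+D)},\qquad\delta=k_0^{-\alpha},\qquad J=n^{2/(4\alpha+D)},\qquad R=\lceil2/\varepsilon\rceil.$$
Let $H=J$ for a weighted average and $H=\min(J,n^{-\varepsilon}/\delta)$ for a policy effect. Split the sample into equal folds numbered $0,\ldots,R$.

**Step 1: a common form.** Define
$$\theta_G(\lambda,\mu,p)=\iiint G\{\lambda(x,z),\lambda(x,z')\}\,\partial_z\mu(x,z)\,p(x,z')\,dz\,dz'\,dx.$$
Taking $G(u,v)=g(u)$ gives $\theta_g$. For the policy effect take
$$G(u,v)=\int_v^{\Phi(v)}K_H(t-u)\,dt,\qquad K_H(t)=HK(Ht).$$
Here $K=2L-L*L$, and $L$ is a smooth, even, compactly supported kernel that reproduces polynomials of degree less than $\alpha$. This removes the inverse function from (3), at the cost of a bias of order $H^{1-2\alpha}$.

**Step 2: expansion.** From fold 0, compute pilot estimates $(\bar\lambda,\bar\mu,\bar p)$ as in Section S1. Let $\bar\Theta$ be the corresponding version of $\Theta$, and put
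$$\Delta=(\lambda-\bar\lambda)p/\bar p,\qquad\Gamma=(\mu-\bar\mu)p/\bar p.$$
In $\theta_G(\bar\lambda+\Delta,\bar\mu+\Gamma,\bar p)$, replace $G$ by its Taylor polynomial of degree $R-1$. Apart from $\theta_G(\bar\lambda,\bar\mu,\bar p)$, the result is a finite sum of multilinear forms
$$M(f_1,\ldots,f_r)=\frac1{a!\,b!}\iiint\partial_u^a\partial_v^bG\{\bar\lambda(z),\bar\lambda(z')\}\prod_{j\le a}f_j(z)\prod_{a<j\le a+b}f_j(z')\;W(z)\,\bar p(z')\,dz\,dz'\,dx,\tag{5}$$
where the argument $x$ is suppressed and $1\le r\le R$. The first $a+b$ slots hold $\Delta$. Either $W=\partial_z\bar\mu$ and $r=a+b$, or $W=\partial_zf_r$ with $r=a+b+1$ and $f_r=\Gamma$.

**Step 3: one fold per slot.** Let $\hat f_j$ be the average over fold $j$ of point masses at $(X,Z)$. The masses are weighted by $(A-\bar\lambda)/\bar p$ if $f_j=\Delta$, and by $(Y-\bar\mu)/\bar p$ if $f_j=\Gamma$. The mean of this random measure has density $f_j$. When its other slots are smooth in $z$, a form is the integral of the remaining slot against a bounded function (Lemma 2). That slot can therefore accept a measure. For $r=1$ set $\hat M=M(\hat f_1)$.

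**Step 4: truncation across resolutions.** Let $S_k$ be the kernel smoother of Section S1, with bandwidth $1/k$ in $z$ and $k^{-\alpha/\beta}$ in $x$. For $k\in\{k_0,2k_0,4k_0,\ldots\}$ let $Q_k=S_k-S_{k/2}$, except that $Q_{k_0}=S_{k_0}$.

For $r\ge2$, decompose each slot as $f_j=\sum_{k_j}Q_{k_j}f_j$. Call the first slot with the largest level the *leading* slot. Fix a leading slot $l$ and the other levels $\mathbf k=(k_j)_{j\ne l}$, and let $k=\max_{j\ne l}k_j$. The compatible values of $k_l$ are either all levels at least $k$ or all levels at least $2k$. Let $Q^+$ be the sum of $Q_{k_l}$ over them. It is the identity, or the identity minus one smoother.

The *block* $M_{l,\mathbf k}$ is the form with $Q^+f_l$ in slot $l$ and $Q_{k_j}f_j$ in the others. Estimate it by substituting $\hat f_j$ for each $f_j$. Let $\hat M$ be the sum of the estimated blocks that satisfy
$$k^{2\alpha}\prod_{j\ne l}(k_j/k_0)^{2\alpha+D}\le n.\tag{6}$$
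This rule keeps a block when its noise is smaller than its largest possible size.

The estimator is
$$\hat\theta=\theta_G(\bar\lambda,\bar\mu,\bar p)+\Big(\mathbb P^{(1)}\bar\Theta-\int\bar\Theta\bar p\Big)+\sum_M\hat M,$$
where $\mathbb P^{(1)}$ averages over fold 1. We truncate it to a fixed bounded interval whose interior contains the closure of the range of $\theta$. We then average over the cyclic rotations of the folds.

### 3.4 Asymptotic Theory

Let $\upsilon=0$ for a weighted average and $\upsilon(u,x)=\Phi'(u)m\{\Phi(u),x\}-m(u,x)$ for a policy effect. Define
$$\varphi(O)=\Theta(X,Z)-\theta-\frac{\partial_u\omega(\Lambda,X)}{q(\Lambda\mid X)}\big\{Y-\mu(X,Z)-m(\Lambda,X)(A-\Lambda)\big\}+\upsilon(\Lambda,X)(A-\Lambda).$$

**Theorem 3.** *Under Assumptions 1–5, with $p$ unknown,*
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|\lesssim n^{-1/2}+H^{-(2s+1)}.$$
*If $4s>D$ and $\varepsilon$ is small enough that $H=J$, then $\hat\theta-\theta=\mathbb P_n\varphi+o_P(n^{-1/2})$. Hence $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\mathbb E\varphi^2)$.*

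The proof also gives a uniformly consistent estimate of $\varphi+\theta$. Its sample variance yields Wald intervals whenever $\mathbb E\varphi^2>0$.

Keeping only the forms with $r=1$ gives a one-step estimator. Its remainder bound is $n^{-(2s+1)/(2s+2+D)}$ up to logarithms, which is negligible only when $s>D/2$. The higher-order terms halve this requirement, and Theorem 1 shows that it cannot be reduced further.

## 4 Illustration

Table 1 lists the exponent $\rho$ in the rate $n^{-\rho+o(1)}$ for a randomized instrument.

**Table 1.** Minimax exponents, with the one-step guarantee on the propensity scale for comparison.

| $d$ | $s$ | $\beta$ | Instrument scale (1) | Weighted average | Policy effect | One-step bound |
|---|---|---|---|---|---|---|
| 0 | 0 | – | 1/2 | 2/5 | 1/3 | 1/3 |
| 0 | 1/4 | – | 1/2 | 1/2 | 1/2 | 3/7 |
| 3 | 0 | 1 | 1/2 | 1/4 | 1/6 | 1/6 |
| 3 | 1 | 2 | 1/2 | 1/2 | 1/2 | 3/8 |
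| 7 | 1 | 2 | 1/2 | 3/8 | 3/8 | 1/4 |
| 9 | 1/2 | 3/2 | 1/2 | 1/4 | 3/13 | 2/13 |

In the first row, three averages of the same curve in the same trial have three different rates. More generally, when $s=0$ we have $\rho_2=1/(2+D)$, the exponent for estimating the regressions themselves. By Lemma 1 the plug-in estimator then attains the minimax rate for the policy effect up to logarithms.

## 5 Discussion

The way the LIV curve is indexed determines how well its averages can be estimated. On the instrument scale, randomizing the instrument is enough for root-n inference. On the propensity scale it is not, and in our model the necessary and sufficient condition is $4s\ge D$. When a scientific question can be posed in terms of the instrument, such as a change in travel time or price, there is a statistical reason to pose it that way.

Several questions remain. In regime (c) of Theorem 1 our bounds match in exponent but not in exact order. The upper bounds use a smooth design density, although only finitely many of its derivatives for each $\varepsilon$, and rougher designs may be harder. The estimator requires knowledge of $s$ and $\beta$, and we have not studied it numerically. Unequal smoothness of the two regressions and vector instruments are also left open.

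---

# Supplementary Materials

## S1 Smoothers, pilots and two lemmas

Write $\xi=(x,z)$. Let $\mathcal H(C)$ be the set of functions with the smoothness of Assumption 5 and constant $C$. Fix a compact interval $I'\subset(u_0,u_1)$ whose interior contains $I$. Call a pair $(\lambda,\mu)$ *regular* if, uniformly in $x$, both functions have bounded $\alpha$-Hölder norm in $z$, $\partial_z\lambda$ is bounded away from zero, and the range of $\lambda(x,\cdot)$ contains $I'$. All design densities below satisfy Assumption 3.

**Smoothers.** Let $\chi$ be a smooth probability density supported inside $(0,1)$, with orthonormal polynomials $\ell_i$. The univariate smoother of order $b$ and scale $k\ge1$ is
$$Sf(y)=\int\chi(t)\sum_{0\le i<b}\ell_i(y)\ell_i(t)\,f\{y+(t-y)/k\}\,dt,\qquad y\in[0,1].$$
It reproduces polynomials of degree less than $b$. Its kernel vanishes at distance more than $1/k$ from $y$, and the $a$th derivative of the kernel in $y$ is $O(k^{1+a})$. If $f$ has bounded $b$-Hölder norm, subtracting its Taylor polynomial at the evaluation point gives
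$$\partial^aSf=f^{(a)}+O(k^{a-b})\quad(a<b),\qquad\partial^aSf=O(k^{a-b})\quad(a\ge b).\tag{7}$$

Let $S_k=S_k^zS_k^x$. Here $S_k^z$ has order $\alpha$ and scale $k$ in $z$, and $S_k^x$ has order $\beta$ and scale $k^{\alpha/\beta}$ in each covariate. The kernel of $S_k$ satisfies
$$|\partial_z^aS_k(\xi,\xi')|\lesssim k^{D+a},\tag{8}$$
and vanishes unless $\xi-\xi'$ lies in a box of volume $O(k^{-D})$. For $f\in\mathcal H(C)$,
$$\|f-S_kf\|\lesssim k^{-\alpha},\qquad\|\partial_z^a(S_k-S_{k/2})f\|\lesssim k^{a-\alpha}.\tag{9}$$
The first bound follows by smoothing one coordinate at a time. For the second, write $S_k-S_{k/2}=S^z_k(S^x_k-S^x_{k/2})+(S^z_k-S^z_{k/2})S^x_{k/2}$. Use the kernel derivative bound for the first term and (7) for the second.

**Pilots.** Given $(\tilde\lambda,\tilde\mu)$ satisfying Assumptions 4 and 5(a), set $\bar\lambda=S^z_{k_0}\tilde\lambda$ and $\bar\mu=S^z_{k_0}\tilde\mu$. By (7), these are within $O(k_0^{-\alpha})$ of the originals, and
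$$\|\partial_z^a\bar\lambda\|+\|\partial_z^a\bar\mu\|\lesssim k_0^{a-1}\qquad(a\ge1).\tag{10}$$

For large $k_0$ the pair is regular. The Hölder bound follows from the first part of (7) for increments longer than $1/k_0$, and from the second part for shorter ones. The lower bound on $\partial_z\bar\lambda$ follows from (7) if $\alpha>1$, and from nonnegativity of the kernel if $\alpha=1$. Smoothing in $z$ also preserves Assumption 5(b) up to a constant.

For Section 3.3, put $\delta_n=\delta\sqrt{\log n}$. On fold 0, estimate $p$, $\lambda p$ and $\mu p$ with the kernel $S_{k_0}$ and take ratios. By (8), (9), Bernstein's inequality and a union bound over a grid, the errors are $O(\delta_n)$ with probability $1-O(1/n)$. Let $(\tilde\lambda,\tilde\mu)$ be the nearest element of a finite $\delta$-net of the pairs satisfying Assumptions 4–5.

Obtain $\bar p$ in the same way, using a kernel of sufficiently high order and a $(1/n)$-net of the densities in Assumption 3. Then $\bar\lambda,\bar\mu\in\mathcal H(C)$, and with probability $1-O(1/n)$,
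$$\|\bar\lambda-\lambda\|+\|\bar\mu-\mu\|\lesssim\delta_n,\qquad\|\bar p-p\|\lesssim(n\delta)^{-1/2}.\tag{11}$$

**Lemma 1.** *On regular pairs, the map $(\lambda,\mu)\mapsto\Theta$ is Lipschitz in the sup norm. For a policy effect and large $H$, $|\theta_G-\theta_\Phi|\lesssim H^{1-2\alpha}$.*

*Proof.* In (2), a change in $\lambda$ is controlled because $g'$ and $\partial_z\mu$ are bounded. A change in $\mu$ is controlled after integrating by parts.

In (3), $\Theta$ is the function $v\mapsto\mu\circ\lambda^{-1}(\Phi(v))-\mu\circ\lambda^{-1}(v)$ evaluated at $v=\lambda(x,z)$. This function is Lipschitz and vanishes outside $I$. Its dependence on $(\lambda,\mu)$ is also Lipschitz, because $\partial_z\lambda$ is bounded below.

For the second claim, on $I'$ the function $m$ is $s$-Hölder in $u$ (bounded if $s=0$), and $\omega$ is $\alpha$-Hölder with support in $I$. We have $\theta_G=\mathbb E\int m\,(K_H*\omega)\,du$. Since $K=2L-L*L$ and $L$ is even,
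$$\theta_\Phi-\theta_G=\mathbb E\int(m-L_H*m)(\omega-L_H*\omega)\,du=O(H^{-s}H^{-\alpha}).\qquad\square$$

Let $\kappa=1$ for a weighted average and $\kappa=\min(k,H)$ for a policy effect. Put $c_1(k)=1$ and $c_r(k)=k\kappa^{r-2}$ for $r\ge2$.

**Lemma 2.** *Let $M$ be a form (5) of order $r$, let $l$ be any slot, and let $k\ge k_0$. Then $M(f_1,\ldots,f_r)$ is a sum of boundedly many integrals*
$$\iiint\mathcal K(x,z,z')\prod_j\partial_z^{a_j}f_j\;dz\,dz'\,dx.$$
*Each factor is evaluated at $(x,z)$ or $(x,z')$, all $a_j\le R$, $a_l=0$, and*
$$\sup_{x,z}\int|\mathcal K|\,dz'+\sup_{x,z'}\int|\mathcal K|\,dz\lesssim c_r(k)\,k^{-\sum_ja_j}.$$

*Proof.* If slot $l$ is the differentiated slot in (5), integrate by parts once in $z$. There are no boundary terms, since $G$ is supported inside $I'\times I'$.

In every case we now have terms with $i\ge1$ derivatives on $G$ and $i'\in\{0,1\}$ derivatives on a slot other than $l$, where $i+i'=r$. The remaining coefficients are bounded. For a weighted average all derivatives of $G$ are bounded, so the lemma follows.

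For a policy effect, a derivative of $G$ of order $i$ is a finite sum of terms
$$c(v)\,K_H^{(j)}\{\Psi(v)-u\},\qquad j\le i-1,\quad\Psi\in\{\Phi,\mathrm{id}\},$$
with $c$ smooth. Because $G$ vanishes for $v\notin I$, we may insert a cutoff so that each $c$ is supported inside $I'$.

The slopes of $\bar\lambda$ and $\Psi\circ\bar\lambda$ are bounded below. Hence, with $u=\bar\lambda(z)$ and $v=\bar\lambda(z')$, each term has absolute integral $O(H^j)$ in either variable. If $k\ge H$ this suffices, because $H^{i-1}k^{i'}\le c_r(k)$.

If $k<H$, use the identities
$$K_H^{(j)}\{\Psi\circ\bar\lambda(z')-\bar\lambda(z)\}=\Big(-\frac{1}{\partial_z\bar\lambda}\,\partial_z\Big)^jK_H\{\cdots\}=\Big(\frac{1}{\partial_{z'}(\Psi\circ\bar\lambda)}\,\partial_{z'}\Big)^jK_H\{\cdots\}.$$
Integrate by parts $j$ times in the variable that does not carry slot $l$. Again there are no boundary terms. Each derivative falls on another slot or on a coefficient. By (10), a derivative of a coefficient costs at most a factor of order $k_0\le k$. The remaining kernel $K_H$ has bounded absolute integral in either variable. The total cost is $O(k^{i-1+i'})=O(k^{r-1})=O\{c_r(k)\}$. $\square$

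## S2 Proof of Theorem 1

The upper bounds follow from Theorem 3, since $J^{1-2\alpha}=n^{-\rho_1}$ and $\delta^{2\alpha-1}=n^{-\rho_2}$. If $\rho_1<\rho_2$, choose $\varepsilon$ small enough that $H=J$. Note that $\rho_1\ge1/2$ is equivalent to $4s\ge D$, and that this implies $\rho_1<\rho_2$.

For the lower bounds we use Le Cam's method. Suppose two priors on $\mathcal P$ have $\theta\ge\eta$ and $\theta\le-\eta$ respectively, and their mixtures for $n$ observations are within total variation distance $1/2$. The sign of any estimator is then wrong with probability at least $1/4$ under one of them, so $\mathcal R_n\ge\eta/4$.

**A submodel.** Let $p\equiv1$, $u_*=\min(u_0,1-u_1)/2$ and $\lambda_0(z)=u_*+(1-2u_*)z$. In this section $\Delta$ and $\Gamma$ denote perturbations that vanish at $z\in\{0,1\}$ and lie in $\mathcal H(Cc)$, where $c$ is a sufficiently small constant. Put $\lambda=\lambda_0+\Delta$ and $\mu=1/2+\Gamma$.

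Give $T$ the conditional distribution function $\lambda$ on $[0,1]$, with its remaining mass at $\pm\infty$. Let $Y^0$ be an independent fair coin. Given $(X,T)$, let $Y^1$ be Bernoulli with mean $1/2+(\partial_z\Gamma/\partial_z\lambda)(X,T)$, or mean $1/2$ if $T$ is infinite. This law belongs to $\mathcal P$. Given $(X,Z)$, the four values of $(A,Y)$ have probabilities
$$\lambda/2+\Gamma,\qquad\lambda/2-\Gamma,\qquad(1-\lambda)/2,\qquad(1-\lambda)/2.\tag{12}$$
These are bounded below and affine in $(\Delta,\Gamma)$. By (4),
$$\theta=\iint\omega\{\lambda(x,z),x\}\,\partial_z\Gamma\,dz\,dx.\tag{13}$$
For a policy effect the weight in (13) equals $z-\lambda^{-1}\{x,\Phi^{-1}(\lambda(x,z))\}$.

**The parametric bound.** Take $\Delta=0$. The function $\omega\circ\lambda_0$ is not constant, so (13) is nonzero for some smooth $\Gamma_0(z)$ supported inside $(0,1)$. Under $\Gamma=\pm cn^{-1/2}\Gamma_0$, the chi-squared divergence from the law with $\Gamma=0$ is $O(c^2/n)$ per observation. Hence $\mathcal R_n\gtrsim n^{-1/2}$.

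**The area bound.** Choose a nondegenerate compact interval $\mathcal U\subset I$. For a weighted average require $g'\ne0$ on $\mathcal U$. For a policy effect require $\mathcal U\cap\Phi^{-1}(\mathcal U)=\emptyset$. If both perturbations vanish for $z$ outside $\mathcal Z=\lambda_0^{-1}(\mathcal U)$, then (13) becomes
$$\theta=\iint\{\iota z+g_0(\lambda)\}\,\partial_z\Gamma\,dz\,dx.\tag{14}$$
Here $(\iota,g_0)=(0,g)$ or $(1,-\lambda_0^{-1}\circ\Phi^{-1})$. In both cases $g_0$ is smooth and $g_0'\ne0$ on $\mathcal U$.

Pack $\mathcal Z$ with intervals $[z_j,z_j+1/k]$ and divide $[0,1]^d$ into $N_x^d$ equal cubes. This gives $N\asymp kN_x^d$ cells. Let $\psi\not\equiv0$ be smooth, supported inside $(0,1)$, and orthogonal to polynomials of degree less than $\alpha$. Let $\zeta_j(x)$ be a fixed smooth bump rescaled to the cube of cell $j$, or 1 if $d=0$. For independent random signs $\sigma_j$, set
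$$\Delta=ck^{-\alpha}\sum_j\sigma_j\zeta_j(x)\psi'\{k(z-z_j)\},\qquad\Gamma=\pm ck^{-\alpha}\sum_j\sigma_j\zeta_j(x)\psi\{k(z-z_j)\}.$$
The two priors correspond to the two choices of sign in $\Gamma$. Assumption 5(a) holds, and so does 5(b) if $N_x\le k^{\alpha/\beta}$.

In (14), expand $g_0(\lambda)=g_0(\lambda_0)+g_0'(\lambda_0)\Delta+O(\Delta^2)$. The part not involving $\Delta$ is $O(k^{-2\alpha})$, by integration by parts and the vanishing moments of $\psi$. The last part is $O(k^{1-3\alpha})$. The middle part is
$$\pm c^2k^{1-2\alpha}\sum_j\iint g_0'(\lambda_0)\,\zeta_j^2\,\psi'\{k(z-z_j)\}^2\,dz\,dx,$$
which has magnitude of order $k^{1-2\alpha}$ and does not depend on $\sigma$. So for $k$ above some constant $k_*$, the priors are separated with $\eta\asymp k^{1-2\alpha}$.

By (12), the likelihood ratio of one observation against the law with $\Delta=\Gamma=0$ is $1+\sum_j\sigma_jh_j(O)$. The $h_j$ have disjoint supports, mean zero, and variances $v_j\lesssim c^2k^{-2\alpha}/N$. With $\sigma'$ an independent copy of $\sigma$, either mixture satisfies
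$$1+\chi^2=\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'v_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jv_j^2\Big)\le\exp\big(Cc^4n^2k^{-4\alpha}/N\big).\tag{15}$$
Take $k=J$ and $N_x=\lfloor J^{\alpha/\beta}\rfloor$. Then $N\asymp J^D$ and the exponent is $O(c^4)$. For small $c$ this proves $\mathcal R_n\gtrsim n^{-\rho_1}$ for both parameters.

**The alignment bound.** Consider the policy effect, with $\mathcal U$ as above. Let $k=k_0$ and $\delta=k^{-\alpha}$, and put
$$d_n=\lceil\log_2n\rceil+2,\qquad\Omega=\pi d_n/(c\delta),$$
where $\pi$ is here the numerical constant. Then $\Omega/k\to\infty$. Let $\chi_1$ be smooth, supported inside $\mathcal U$, and equal to one on a subinterval $\mathcal U'$.

First place a fixed ripple in the first stage. For $v\in\Phi^{-1}(\mathcal U)$ define
$$\lambda^{-1}(v)=\lambda_0^{-1}(v)-c\,\Omega^{-\alpha}\chi_1\{\Phi(v)\}\cos\{\Omega\Phi(v)\}.$$
The perturbation has $\alpha$-Hölder norm $O(c)$. Since $\lambda_0$ is linear, the induced perturbation of $\lambda$ does too. Formula (14) now holds with $g_0(u)$ replaced by $g_0(u)+c\Omega^{-\alpha}\chi_1(u)\cos(\Omega u)$.

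Next form cells over $\lambda_0^{-1}(\mathcal U')$ as before, with $N_x=\lfloor k^{\alpha/\beta}\rfloor$. There are at most $k^D\le n$ of them. Let $\psi_j(x,z)$ be a rescaled smooth bump supported in cell $j$ and equal to one on its central half. Let $\zeta_j(x,z)\ge0$ be a rescaled bump supported in that central half. On $\mathcal Z$ set
$$\lambda=\lambda_0+\sum_jt_j\psi_j,\qquad\Gamma=c\,\Omega^{-\alpha}\sum_j\zeta_j\sin\{\Omega\lambda_0(z)\},\qquad t_j=\pi i_j/\Omega,$$
with integers $0\le i_j\le d_n$. Since $0\le t_j\le ck^{-\alpha}$ and $\Omega\ge k$, all these laws belong to $\mathcal P$.

Under the first prior, the $i_j$ are independent Binomial$(d_n,1/2)$ variables conditioned to be even. Under the second they are conditioned to be odd. The two distributions have the same moments below order $d_n$, because $\sum_i(-1)^i\binom{d_n}{i}i^a=0$ for $a<d_n$.

On the support of $\zeta_j$ we have $\lambda=\lambda_0+t_j\in\mathcal U'$, so $\cos(\Omega\lambda)=(-1)^{i_j}\cos(\Omega\lambda_0)$. After one integration by parts, the ripple contributes to (14) the amount
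$$c^2\Omega^{1-2\alpha}\lambda_0'\sum_j(-1)^{i_j}\iint\zeta_j\sin^2(\Omega\lambda_0)\,dz\,dx.$$
This has magnitude of order $\Omega^{1-2\alpha}$ and opposite signs under the two priors.

The rest of (14) integrates $\Omega^{-\alpha}\sin(\Omega\lambda_0)$ against functions that are smooth at scale $1/k$. Integrating by parts $\lceil\alpha\rceil$ times bounds it by
$$O\{\Omega^{-\alpha}(k/\Omega)^\alpha\}=O(\Omega^{1-2\alpha}/d_n).$$
The priors are therefore separated with $\eta\asymp\Omega^{1-2\alpha}\asymp n^{-\rho_2}(\log n)^{-(2s+1)}$.

To compare the mixtures, switch the prior one cell at a time and condition on the other cells. By (12), the likelihood ratio against $t_j=0$ is $\prod_{i\le n}\{1+t_jh(O_i)\}$, where $h$ has mean zero and variance $v\lesssim k^{-D}$. The coefficients of the powers $t_j^a$ in this product are orthogonal, with second moments $\binom nav^a$. Hence the squared $L_2$ distance between the two averaged ratios is at most
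$$\sum_{a\ge d_n}\binom nav^a(c\delta)^{2a}\le\sum_{a\ge d_n}(Cc^2)^a\le2\cdot4^{-d_n},$$
using $nk^{-D}\delta^2=1$ and small $c$. Each switch costs at most $2^{-d_n}\le1/(4n)$ in total variation, so the total is at most $1/4$. This proves the lower bound in (c). $\square$

## S3 Proof of Theorem 2

For the lower bound take $\tilde\lambda=\lambda_0$ and $\tilde\mu=1/2$. The parametric construction of Section S2 lies in $\mathcal P_\delta$ because $\delta\ge n^{-1/2}$. So does the area construction with $k=\max(k_*,\delta^{-1/\alpha})$ and any $N_x$. Taking $N_x$ large makes (15) arbitrarily close to one. The separation remains of order $k^{1-2\alpha}\asymp\delta^{(2s+1)/(s+1)}$.

For the upper bound we may assume $\delta$ is small, since $\theta$ is bounded. Put $k_0=H=\delta^{-1/\alpha}$ and $\bar p=p$, and construct $(\bar\lambda,\bar\mu)$ from $(\tilde\lambda,\tilde\mu)$ as in Section S1. Then $\Delta=\lambda-\bar\lambda$ and $\Gamma=\mu-\bar\mu$ are $O(\delta)$. Writing $\Gamma=(\mu-S^z_{k_0}\mu)+S^z_{k_0}(\mu-\tilde\mu)$ shows that $\|\partial_z\Gamma\|\lesssim k_0\delta$.

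Estimate $\theta$ by $\theta_G(\bar\lambda,\bar\mu,p)$ plus the estimated forms of order one, using the whole sample. By Lemma 2 these are averages of bounded variables, so the standard deviation is $O(n^{-1/2})$.

The bias has three parts. The smoothing bias is $O(k_0^{1-2\alpha})=O(k_0\delta^2)$ by Lemma 1. The terms containing one factor $\Delta$ and one factor $\partial_z\Gamma$ are $O(k_0\delta^2)$, because first derivatives of $G$ have bounded absolute integral. The third part is the second-order Taylor remainder of $G$, multiplied by the bounded function $\partial_z\mu$. For a weighted average it is $O(\delta^2)$. For a policy effect it is $O(H^2\delta^2)$ on a set of $(z,z')$ of measure $O(1/H+\delta)=O(1/H)$, and zero elsewhere.

The total bias is therefore $O(k_0\delta^2)=O(\delta^{(2s+1)/(s+1)})$. $\square$

## S4 Proof of Theorem 3

Consider one rotation of the folds. Condition on fold 0 and assume (11). Because $\hat\theta$ is truncated, the complementary event adds $O(1/n)$ to the risk.

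**Reduction to the forms.** We have $\Delta,\Gamma\in\mathcal H(C)$, with sup norms $O(\delta_n)$. Put
$$\lambda^*=\bar\lambda+\Delta=\lambda+(\lambda-\bar\lambda)(p/\bar p-1),$$
and define $\mu^*$ similarly. This pair is regular, since $\partial_z\lambda^*-\partial_z\lambda\to0$ uniformly. It lies within $O(\delta_n\|p-\bar p\|)$ of $(\lambda,\mu)$. With $\Theta^*$ the corresponding integrand,
$$\theta=\int\Theta^*\bar p+\int\bar\Theta(p-\bar p)+\int(\Theta-\Theta^*)\bar p+\int(\Theta-\bar\Theta)(p-\bar p).$$

By Lemma 1 and (11), the last two terms are $O\{\delta_n(n\delta)^{-1/2}\}=o(n^{-1/2})$. The second term is the mean of the parenthesized term in $\hat\theta$. The first equals $\theta_G(\lambda^*,\mu^*,\bar p)+O(H^{1-2\alpha})$.

The Taylor remainder in Step 2 is $O(\delta_n^R)$ for a weighted average and $O\{(H\delta_n)^R\}$ for a policy effect. Both are $O(1/n)$. Consequently
$$\hat\theta-\theta=(\mathbb P^{(1)}-P)\bar\varphi+\sum_{M:\,r\ge2}(\hat M-M)+O(H^{1-2\alpha})+o(n^{-1/2}),\tag{16}$$
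where $\bar\varphi$ collects $\bar\Theta$ and the summands of the first-order forms. It is bounded by Lemma 2. For the risk bound it remains to show that $\mathbb E|\hat M-M|\lesssim H^{1-2\alpha}$ when $r\ge2$.

**Size and noise of a block.** Define
$$B(\mathbf k)=c_r(k)\,k^{-\alpha}\prod_{j\ne l}k_j^{-\alpha},\qquad V(\mathbf k)=c_r(k)\,n^{-1/2}\prod_{j\ne l}(k_j^D/n)^{1/2}.$$
Rule (6) says exactly that $V\le B$. We show that the block is $O(B)$, and that its estimate is unbiased with standard deviation $O(V)$. Both bounds hold up to a power of $\log n$, which is needed only if some $k_j=k_0$.

By (8) and (9), $\|\partial_z^aQ_{k_j}f_j\|\lesssim k^ak_j^{-\alpha}$ and $\|Q^+f_l\|\lesssim k^{-\alpha}$, with an extra factor $\sqrt{\log n}$ at level $k_0$. Lemma 2 then gives the size bound.

These bounds are summable over $\mathbf k$, because $\kappa\le H$ and $\alpha\ge1$. Also $M(S_{k'}f_1,\ldots,S_{k'}f_r)\to M(f_1,\ldots,f_r)$ as $k'\to\infty$. Indeed, the inputs converge uniformly, and their $z$-derivatives are bounded and so converge weakly. Dominated convergence now shows that $M$ is the sum of its blocks.

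Unbiasedness follows from multilinearity and independence of the folds. For the variance, (8) and (9) give
$$\sup_\xi\big\{\mathbb E|\partial_z^aQ_{k_j}\hat f_j(\xi)|^2\big\}^{1/2}\lesssim k^a\nu_j,\qquad\nu_j=\delta_n+(k_j^D/n)^{1/2}.$$
If $\mathbf e$ is a unit point mass, then by (8) $Q^+\mathbf e$ has bounded total variation and $\partial_z^aQ_{k_j}\mathbf e$ has $L_1$ norm $O(k^a)$.

Replace the estimated inputs by their means one at a time, beginning with slot $l$. Given the other folds, the change at slot $i$ is a centered average over fold $i$. Its summands are bounded multiples of the block evaluated with a point mass in place of $f_i$.

Apply Lemma 2 with leading slot $l$, together with Minkowski's inequality. Measure slot $i$ in $L_1$ or total variation, and the other slots by their pointwise second moments, which multiply by independence. The change then has root mean square of order at most
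$$n^{-1/2}c_r(k)\prod_{j\ne l}\nu_j\quad(i=l),\qquad n^{-1/2}c_r(k)\,\|Q^+f_l\|\prod_{j\ne l,i}\nu_j\quad(i\ne l).$$
Since $\|Q^+f_l\|\lesssim\delta_n\le\nu_i$, the second is at most a constant times the first.

We have $(k_j^D/n)^{1/2}\ge\delta$, so the term $\delta_n$ in $\nu_j$ costs at most $\sqrt{\log n}$. If no $k_j$ equals $k_0$, the same argument runs with $\delta$ in place of $\delta_n$. This proves the noise bound. Up to the stated logarithms,
$$\mathbb E|\hat M-M|\lesssim\sum_{\mathbf k}\min\{B(\mathbf k),V(\mathbf k)\}.\tag{17}$$

**Order two.** Here $B=k^{1-2\alpha}$ and $V=k^{1+D/2}/n$, and these are equal at $k=J$. Summing two geometric series gives $O(J^{1-2\alpha})$. The only logarithm multiplies $V(k_0)$, which is smaller by a power of $n$. Since $H\le J$, the total is $O(H^{1-2\alpha})$.

**Higher orders.** For $r\ge3$ we show that the sum in (17) is smaller than $H^{1-2\alpha}$ by a power of $n$, which absorbs all logarithms. Note that $\kappa\delta\le n^{-\varepsilon}$ in every case. Summing $B$ over blocks with $k>H$ gives at most a constant times
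$$\sum_{k>H}k^{1-2\alpha}(\kappa\delta)^{r-2}\lesssim n^{-\varepsilon}H^{1-2\alpha}.$$

There are $O\{(\log n)^R\}$ blocks with $k\le H$. Put $t=2\alpha/(2\alpha+D)$ and $e=\alpha(1-t)-1$. This choice of $t$ gives $(k_j^{-\alpha})^{1-t}(k_j^D/n)^{t/2}=\delta$ for every $k_j$. Therefore
$$\min(B,V)\le B^{1-t}V^t=k^{-e}\delta^2(\kappa\delta)^{r-2}\le H^{-e}\delta^2\cdot(H/k)^e\kappa\delta.$$
Because $H\le J$,
$$H^{-e}\delta^2=(H^{1-2\alpha})^{1-t}(H^{1+D/2}/n)^t\le H^{1-2\alpha}.$$

It remains to bound $(H/k)^e\kappa\delta$. We use $H\le J\le k_0^2$ and $e+1<\alpha$.

- For a weighted average, $\kappa=1$ and the quantity is at most $k_0^{\max(e,0)-\alpha}\le k_0^{-1}$.
- For a policy effect with $e\le1$, $\kappa=k$ and it is at most $H\delta\le n^{-\varepsilon}$.
- For a policy effect with $e>1$, it decreases in $k$ and so is at most $k_0^{e+1-\alpha}$.

Each bound is a negative power of $n$. This proves the first claim of the theorem.

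**Asymptotic normality.** If $4s>D$ and $H=J$, then $H^{1-2\alpha}=o(n^{-1/2})$. Only the first term of (16) then matters.

Let $\bar m$, $\bar q$ and $\bar\omega$ be computed from the pilots. Put $\bar\omega_G(u,x)=\int G(u,v)\bar q(v\mid x)\,dv$, which is either $g$ or $K_H*\bar\omega$. Write out the three first-order forms, integrating by parts in the one that contains $\partial_z\Gamma$. This gives
$$\bar\varphi=\bar\Theta-\frac{\partial_u\bar\omega_G(\bar\lambda,X)}{\bar q(\bar\lambda\mid X)}\{Y-\bar\mu-\bar m(\bar\lambda,X)(A-\bar\lambda)\}+(A-\bar\lambda)\int\partial_vG(u,\bar\lambda)\,\bar m(u,X)\,du.$$

Since $s>0$, the bounded Hölder norms and (11) imply that $\partial_z\bar\lambda$ and $\partial_z\bar\mu$ converge uniformly to $\partial_z\lambda$ and $\partial_z\mu$. Thus on $I'$ the functions $\bar m$ and $\bar q$ are equicontinuous in $u$ and converge uniformly to $m$ and $q$. As $H\to\infty$, it follows that $\|\bar\varphi-(\varphi+\theta)\|\to0$.

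Since $P\varphi=0$, Chebyshev's inequality gives $(\mathbb P^{(1)}-P)\bar\varphi=\mathbb P^{(1)}\varphi+o_P(n^{-1/2})$. The truncation of $\hat\theta$ is inactive with probability tending to one. Averaging over the rotations yields $\hat\theta-\theta=\mathbb P_n\varphi+o_P(n^{-1/2})$, and the central limit theorem completes the proof. $\square$
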